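# Arbitrary Tests and Confidence Regions for Sparse High Dimensional Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decorrelated score test of Ning and Liu treats one coordinate of a sparse high dimensional model as if it were observed with Gaussian noise. We show that the whole $d$ dimensional parameter can be treated in this way. Suppose that it has at most $s$ nonzero entries and that $s\log d=o(\sqrt n)$. For every Borel rejection region in the $d$ dimensional Gaussian model, we construct a test in the original model with the same rejection probability, up to an error that vanishes uniformly over regions and parameters. The hypothesis may have any dimension, the decorrelation vector need not be sparse, and the score needs only four moments. Conversely, every test in the original model has a Gaussian counterpart, and the sparsity condition cannot be weakened in general. The proofs rest on a dimension free comparison between a smooth model and its Gaussian approximation on neighborhoods of radius $o(n^{-1/4})$.

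## 1 Introduction

Let $U_1,\dots,U_n$ be independent draws from a model indexed by $\beta\in\Omega\subset\mathbb R^d$, where $d\ge n$ and $\beta$ has at most $s$ nonzero entries. In fixed dimension, a regular model with Fisher information $I$ behaves as if one observed a single vector
$$X\sim N_d(\beta,\ I^{-1}/n).\tag{1.1}$$

Ning and Liu (2014) showed that one coordinate of (1.1) remains available in high dimensions. Write $\beta=(\theta,\gamma)$ with $\theta$ scalar, and let $w^*=I_{\gamma\gamma}^{-1}I_{\gamma\theta}$. Their main result is Theorem 3.5, with its uniform versions, Theorems 3.14 and 3.22. It gives a test whose rejection probability, under the null and local alternatives, is asymptotically $\mathbb P(X\in A)$, where $A$ is a half space or the complement of a slab. In their examples it requires $(s\vee\|w^*\|_0)\log d=o(\sqrt n)$.

We extend this conclusion to all of (1.1). The only growth condition is
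$$\epsilon_n:=s\log d/\sqrt n\to0.\tag{1.2}$$

1. **Every region.** The conclusion holds for every Borel set $A\subset\mathbb R^d$, uniformly in $A$ and over all $s$-sparse $\beta$. The information is evaluated at a pilot estimate, and $n$ is replaced by $(1-o(1))n$ (Theorem 3.4 and Corollary 3.5).
2. **A converse.** Locally, no other power functions are possible (Corollary 3.8). Under one further assumption, every testing problem in the sparse model has asymptotically the same minimax power as in a Gaussian white noise model (Theorem 3.10).
3. **Sharpness.** If (1.2) fails, the conclusion can fail even for one coordinate (Proposition 3.12).

This generality has a price. Our test is a randomized mixture of likelihood ratio tests, and its computation takes time exponential in $s\log d$. The likelihood must be correctly specified. When the law of the covariates is unknown, the Gaussian model that we reproduce has the sample information in place of $nI$.

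### 1.1 Related Works

Inference on one coordinate was developed by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The last of these papers dispenses with sparsity of $w^*$ in linear models, as do Cai, Guo and Ma (2023) for binary outcomes. Voltarelli and Oliveira (2026) weaken the tail conditions. Efficiency is studied by Janková and van de Geer (2018) and van de Geer (2019), and minimax rates for linear functionals by Cai and Guo (2017) and Xie and Huang (2026). In linear models with known or sparse precision matrices, one coordinate can be handled beyond (1.2) (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Proposition 3.12 shows that this does not extend to general models.

Results on many coordinates concern regions of particular shapes. Rectangles are treated in Section 6.1 of Ning and Liu (2014) and by Zhang and Cheng (2017), using the Gaussian approximation of Chernozhukov, Chetverikov and Kato (2013). Ellipsoids of growing dimension are treated by Mitra and Zhang (2016) and Shi et al. (2019). Ingster, Tsybakov and Verzelen (2010) show that sparse linear regression has the Gaussian detection boundary under (1.2). We know of no earlier result covering arbitrary regions.

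Our method belongs to the comparison of experiments (Le Cam, 1986). Full asymptotic equivalence (Nussbaum, 1996) can fail when the parameter set is too rich (Brown and Zhang, 1998). We use the weaker comparison for finitely many actions due to Blackwell (1953) and Torgersen (1970), and find that it needs no restriction on the dimension.

Several tools are borrowed. Lindeberg replacement for Bayesian quantities appears in Korada and Montanari (2011), and universality through the Fisher information in Krzakala, Xu and Zdeborová (2016) and Kunisky (2024). The localization by two half samples is Nussbaum's, and the reweighting algorithm is that of Freund and Schapire (1999). Our main step is to replace each observation by a slightly less informative one. The deliberate loss absorbs the third order error of the replacement.

### 1.2 Organization of the Paper

Section 2 describes the procedure, and Section 3 gives the general theory. Section 4 applies it to generalized linear models. Section 5 discusses what remains open. The longer proofs are in the Appendices.

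### 1.3 Notations

For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm, and $\|\cdot\|_0$ counts nonzero entries. For random variables, $\|\cdot\|_q$ is the $L_q$ norm. For probability measures, $\|P-P'\|_1$ is the $L_1$ distance between densities. The standard Gaussian measure on $\mathbb R^k$ is $\Phi_k$, and $\Phi$ is the standard normal distribution function. We put $\Omega_s=\{\beta\in\Omega:\|\beta\|_0\le s\}$. Constants $C$ depend at most on the constant $K$ in the assumptions.

For $N\ge2$, an *$N$-rule* is a measurable map from the data to the probability vectors on $\{1,\dots,N\}$. A randomized test is a 2-rule.

## 2 Score Vectors for High Dimensional Models

### 2.1 Modeling Framework

Let $U_i=(Y_i,Q_i)$ be i.i.d. Given $Q_i=q$, the response $Y_i$ has density $f_\beta(y\mid q)$ with respect to a $\sigma$-finite measure $\mu$. The law of $Q_i$ is unknown and does not depend on $\beta$. We call the model *fully specified* if $Q_i$ is absent, as in Section 2.1 of Ning and Liu (2014). Covariates with a known law can be included in $Y_i$.

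Let $\dot\ell_\beta$ be the score. Under $\beta$ and given $Q=q$, it is assumed to have mean zero and finite covariance $I(\beta;q)$. For $\beta,\beta'\in\Omega_s$, put $z=(\beta-\beta')^T\dot\ell_{\beta'}$ and define
$$R(\beta,\beta';q)=\int\big\{\sqrt{f_\beta}-\sqrt{f_{\beta'}}\,(1+z/2)\big\}^2d\mu,\qquad \lambda(\beta,\beta';q)=R(\beta,\beta';q)+\int z^4f_{\beta'}\,d\mu .$$

At a pilot estimate $\hat\beta$ with total information $J$, the Gaussian idealization of the score vector is
$$S\sim N_d\big(J(\beta-\hat\beta),\,J\big).\tag{2.1}$$
If $J$ is invertible, then $X=\hat\beta+J^{-1}S$ has law $N_d(\beta,J^{-1})$. Its $\theta$ block is the one-step estimator formed from the decorrelated score $S_\theta-J_{\theta\gamma}J_{\gamma\gamma}^{-1}S_\gamma$.

### 2.2 Challenges of Arbitrary Regions

One cannot simply substitute the actual score for $S$. With discrete data the score takes values in a countable set, to which (2.1) assigns probability zero.

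Nor can one replace the log-likelihood by its quadratic expansion. At the estimation radius $\sqrt{s\log d/n}$, the cubic term can have order $(s\log d)^{3/2}/\sqrt n$, which may diverge under (1.2). We therefore match rejection probabilities directly.

### 2.3 A Calibration Method

Fix a maximal $1/n$-separated subset $\mathcal N$ of $\Omega_s$. It has finitely many points in each bounded set, and every point of $\Omega_s$ is within $1/n$ of it.

---

**Algorithm 1** Reproduce a Gaussian rule in the original model

**Require:** a sparsity bound $s$, a number $\eta\in(0,1/2]$, and an $N$-rule $\psi$ on $\mathbb R^d$.

(i) Compute a pilot $\tilde\beta$ from the first $n_0=\lceil\eta n\rceil$ observations, and let $\hat\beta$ be a nearest point of $\mathcal N$. Let $\mathcal D$ consist of these observations and all the $Q_i$. The rule $\psi$ may depend on $\mathcal D$.

(ii) Put
$$\hat J=(1-\eta)\sum_{i>n_0}I(\hat\beta;Q_i),\qquad \mathcal H=\Big\{\beta\in\mathcal N:\|\beta-\hat\beta\|_2\le1,\ \sum_{i>n_0}\lambda(\beta,\hat\beta;Q_i)\le\eta^5\Big\}.$$
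Let $g(\beta)$ be the mean of $\psi(S)$ under (2.1) with $J=\hat J$.

(iii) For $t=1,\dots,T=\lceil\eta^{-2}\log(2^N|\mathcal H|)\rceil$, give each $(\beta,\sigma)\in\mathcal H\times\{\pm1\}^N$ the weight
$$W_t(\beta,\sigma)=\exp\Big[\eta\sum_{l<t}\sigma^T\{g(\beta)-\mathbb E_\beta(\phi_l\mid\mathcal D)\}\Big].$$
Let $\phi_t$ choose the first action $a$ that maximizes $\sum_{\beta,\sigma}W_t(\beta,\sigma)\,\sigma_a\prod_{i>n_0}f_\beta(Y_i\mid Q_i)$.

**return** $\phi=T^{-1}\sum_t\phi_t$.

---

Here $\mathbb E_\beta(\cdot\mid\mathcal D)$ is integration against $\prod_{i>n_0}f_\beta(\cdot\mid Q_i)$. The algorithm does not use the law of $Q_i$ and does not estimate $w^*$.

## 3 A General Theory for Arbitrary Tests and Confidence Regions

### 3.1 A Dimension Free Comparison Theorem

Let $\mathcal E=(P_h)_{h\in\mathcal H}$ be an experiment. For a finitely supported prior $\pi$ and a utility $u:\mathcal H\times\{1,\dots,N\}\to[-1,1]$, let $V(\mathcal E)$ be the largest expected utility of an $N$-rule. For a second experiment $\mathcal F$ with the same parameter set, define
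$$\delta_N(\mathcal E,\mathcal F)=\sup_{\pi,u}\{V(\mathcal F)-V(\mathcal E)\},\qquad \Delta_N(\mathcal E,\mathcal F)=\delta_N(\mathcal E,\mathcal F)\vee\delta_N(\mathcal F,\mathcal E).$$
If $\mathcal E$ is dominated, then for every $N$-rule $\psi$ in $\mathcal F$ there is an $N$-rule $\phi$ in $\mathcal E$ with
$$\sup_h\|\mathbb E_h\phi-\mathbb E_h\psi\|_1\le\delta_N(\mathcal E,\mathcal F).\tag{3.1}$$
This classical fact is recalled in Lemma A.1.

Now let $\mathcal H\subset\mathbb R^d$ be arbitrary, and let $\mathcal E$ consist of $m$ independent observations with densities $p_{i,h}$. Let $p_i$ be reference densities, with expectations $\mathbb E_i$. Let $\dot\ell_i$ be random vectors with $\mathbb E_i\dot\ell_i=0$ and covariance $I_i$. Put $z_{i,h}=h^T\dot\ell_i$ and $J=\sum_iI_i$. Write $\mathcal G(J)$ for the experiment that observes $N_d(Jh,J)$.

**Theorem 3.1.** Suppose that for some $\Lambda>0$ and all $h\in\mathcal H$,
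$$\sum_{i=1}^m\Big[\mathbb E_iz_{i,h}^4+\int\big\{\sqrt{p_{i,h}}-\sqrt{p_i}(1+z_{i,h}/2)\big\}^2\Big]\le\Lambda.\tag{3.2}$$

(a) There is a universal constant $C$ such that, for every $\eta\in(0,1/2]$,
$$\delta_N\big(\mathcal E,\mathcal G((1-\eta)J)\big)\vee\delta_N\big(\mathcal G(J/(1-\eta)),\mathcal E\big)\le C(\Lambda/\eta)^{1/4}\log N .$$

(b) Suppose also that $(p_{i,h},p_i,\dot\ell_i)$ does not depend on $i$, and that $\|a^T\dot\ell_1\|_4\le K\|a^T\dot\ell_1\|_2$ under $p_1$ for all $a$. Then for $m\ge m_0(K)$,
$$\Delta_N(\mathcal E,\mathcal G(J))\le C\Lambda^{1/4}\log N.$$

*Proof.* See Appendix A.1. □

Neither $d$ nor the size of $\mathcal H$ enters these bounds. In a smooth i.i.d. model, $\Lambda$ has order $m\sup_h\|h\|_2^4$. The theorem therefore applies on neighborhoods of radius $o(m^{-1/4})$. Sparsity is needed only to find such a neighborhood.

### 3.2 Uniform Calibration under Null and Alternative Hypotheses

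**Assumption 3.2** (Score Regularity). For all $\beta,\beta'\in\Omega_s$ and all $a$ with $\|a\|_0\le2s$,
$$\mathbb E\,R(\beta,\beta';Q)\le K\|\beta-\beta'\|_2^4,\qquad \mathbb E_\beta(a^T\dot\ell_\beta)^4\le K\|a\|_2^4.$$

**Assumption 3.3** (Pilot). For some $\zeta_n\to0$,
$$\sup_{\beta\in\Omega_s}\mathbb P_\beta\big(\|\tilde\beta-\beta\|_2^2>Ks\log d/n_0\big)\le\zeta_n.$$

Assumption 3.2 is a quantitative form of differentiability in quadratic mean. It asks for fewer moments than the examples of Ning and Liu, but it asks for them along all sparse directions rather than along coordinates. Assumption 3.3 is the usual rate of penalized M-estimators (Negahban et al., 2012). Our main result follows.

**Theorem 3.4.** Suppose that (1.2) and Assumptions 3.2 and 3.3 hold, with $\epsilon_n^{1/4}\le\eta\to0$. For all large $n$, every $N\ge2$ and every $N$-rule $\psi$, the output of Algorithm 1 satisfies
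$$\sup_{\beta\in\Omega_s}\mathbb E_\beta\big\|\mathbb E_\beta(\phi\mid\mathcal D)-g(\beta)\big\|_1\le C\eta\log N+2\zeta_n .$$

*Proof.* We first condition on $\mathcal D$. Let $\mathcal E$ be the experiment $(Y_i)_{i>n_0}$ with $\beta\in\mathcal H$. Apply Theorem 3.1(a) with $h=\beta-\hat\beta$, reference densities $f_{\hat\beta}(\cdot\mid Q_i)$ and $\Lambda=\eta^5$. This gives
$$\delta:=\delta_N(\mathcal E,\mathcal G(\hat J))\le C\eta\log N.$$

Normalize $W_t$ to a probability distribution. Then $\phi_t$ is a Bayes rule when the prior is the marginal law of $\beta$ and the utility is $u(\beta,a)=\mathbb E(\sigma_a\mid\beta)$. Hence the $W_t$-average of $\sigma^T\{g(\beta)-\mathbb E_\beta(\phi_t\mid\mathcal D)\}$ is at most $\delta$.

These terms lie in $[-2,2]$, and $e^x\le1+x+x^2$ for $|x|\le1$. So each round multiplies the total weight by at most $\exp(\eta\delta+4\eta^2)$. The total weight starts at $2^N|\mathcal H|$ and bounds each individual weight. Maximizing over $\sigma$ after $T$ rounds gives
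$$\max_{\beta\in\mathcal H}\|g(\beta)-\mathbb E_\beta(\phi\mid\mathcal D)\|_1\le\frac{\log(2^N|\mathcal H|)}{\eta T}+\delta+4\eta\le\delta+5\eta.\tag{3.3}$$

Next fix $\beta\in\Omega_s$, and take $\beta^\circ\in\mathcal N$ with $\|\beta-\beta^\circ\|_2\le1/n$. With probability at least $1-\zeta_n$,
$$\|\hat\beta-\beta^\circ\|_2^2\le4\|\tilde\beta-\beta^\circ\|_2^2\le\frac{Cs\log d}{\eta n}\le\frac{C\eta^3}{\sqrt n}.\tag{3.4}$$
On this event, Assumption 3.2 shows that $\sum_{i>n_0}\lambda(\beta^\circ,\hat\beta;Q_i)$ has mean at most $C\eta^6$ given the first $n_0$ observations. By Markov's inequality, $\mathbb P_\beta(\beta^\circ\notin\mathcal H)\le\zeta_n+C\eta$.

It remains to pass from $\beta^\circ$ to $\beta$. Assumption 3.2 gives
$$\mathbb E\int(\sqrt{f_\beta}-\sqrt{f_{\beta^\circ}})^2d\mu\le C/n^2,\qquad \mathbb E_\beta(\beta-\beta^\circ)^T\hat J(\beta-\beta^\circ)\le C/n.\tag{3.5}$$
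By (A.1) below, replacing $\beta^\circ$ by $\beta$ changes both $\mathbb E_{\beta^\circ}(\phi\mid\mathcal D)$ and $g(\beta^\circ)$ by at most $C/\sqrt n\le C\eta$ in expected $\ell_1$ norm. Finally, use (3.3) when $\beta^\circ\in\mathcal H$, and the trivial bound 2 otherwise. □

To state the consequence for tests, suppose that the model is fully specified and that $I(\beta)$ is invertible on $\Omega_s$. Write $\beta=(\theta,\gamma)$ with $\theta\in\mathbb R^{d_0}$, for any $1\le d_0\le d$. Put
$$\hat I_{\theta|\gamma}=\big[\{I(\hat\beta)^{-1}\}_{\theta\theta}\big]^{-1},\qquad n'=(1-\eta)(n-n_0)=(1-o(1))n.$$

**Corollary 3.5.** In this setting, assume the conditions of Theorem 3.4. For every Borel set $A\subset\mathbb R^{d_0}$, possibly depending on $\hat\beta$, and every $\theta_0\in\mathbb R^{d_0}$, Algorithm 1 gives a test of $\theta=\theta_0$ such that
$$\sup_{A,\theta_0}\ \sup_{\beta\in\Omega_s}\Big|\mathbb P_\beta(\text{reject})-\mathbb E_\beta\,\Phi_{d_0}\Big(A-\sqrt{n'}\,\hat I_{\theta|\gamma}^{1/2}(\theta-\theta_0)\Big)\Big|\to0.\tag{3.6}$$
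If $\Phi_{d_0}(A)=\alpha$, the type I error tends to $\alpha$ uniformly. The set of values $\theta_0$ that are not rejected then has coverage tending uniformly to $1-\alpha$.

*Proof.* Here $\hat J=n'I(\hat\beta)$, so the $\theta$ block of $X=\hat\beta+\hat J^{-1}S$ has law $N(\theta,\hat I_{\theta|\gamma}^{-1}/n')$. Apply Theorem 3.4 to the test that rejects when $\sqrt{n'}\hat I_{\theta|\gamma}^{1/2}(X_\theta-\theta_0)\in A$. □

**Remark 3.6.** The scalar limit laws of Ning and Liu are a special case. Let $d_0=1$ and $N=\lceil1/\eta\rceil$. Divide the line into $N$ intervals of equal standard normal probability, and let $\psi$ report the interval containing $\sqrt{n'}\hat I_{\theta|\gamma}^{1/2}X_\theta$. When $\phi$ chooses $a$, put $\hat U_n=\Phi^{-1}((a-1/2)/N)$.

Since $\eta\log N\to0$, the distribution function of $\hat U_n$ converges to $\Phi$ uniformly over the null $\theta=0$. If $\theta=t/\sqrt n$ and $\hat I_{\theta|\gamma}\to_p I^*_{\theta|\gamma}<\infty$, the limit is $N(tI_{\theta|\gamma}^{*1/2},1)$. Up to sign, these are the limits in their Theorems 3.14 and 3.22.

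**Remark 3.7.** Different choices of $A$ give chi-squared, maximum, scan and higher criticism tests, with asymptotically exact size and known power. For the maximum test in linear models with unknown design, Corollary 6.8 of Ning and Liu needs sparse decorrelation vectors, $s(\log nd)^{3/2}(\log d_0)^{1/2}=o(\sqrt n)$ and $\log^9(d_0n)=o(n)$. In fully specified models, (1.2) replaces all these conditions. For bounded $s$ it allows $\log d=o(\sqrt n)$.

### 3.3 Optimality

In this subsection the model is fully specified. We first show that the Gaussian rules account for all tests.

**Corollary 3.8.** Let Assumption 3.2 hold, let $\beta^0\in\Omega_s$, and let $r_n=o(n^{-1/4})$. There is $n''=(1+o(1))n$ with the following property. For every test based on all $n$ observations, some test in $\mathcal G(n''I(\beta^0))$, with $h=\beta-\beta^0$, has the same power function up to $o(1)$. The error is uniform over tests and over $\{\beta\in\Omega_s:\|\beta-\beta^0\|_2\le r_n\}$.

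*Proof.* Use (3.1) and Theorem 3.1(a) with $\Lambda=2Knr_n^4$ and $\eta=\Lambda^{1/5}$. □

A further assumption removes both the localization and the factors $1+o(1)$. Let $\mathcal E_n$ be the original experiment on $\Omega_s$. Let $\mathcal W_n$ be the experiment that observes $2\sqrt{nf_\beta}$ in standard Gaussian white noise on $L_2(\mu)$.

**Assumption 3.9** (Identifiability and Kurtosis). For all $\beta,\beta'\in\Omega_s$ and $a\in\mathbb R^d$,
$$\|\beta\|_2\le K,\qquad \|\beta-\beta'\|_2^2\le K\int(\sqrt{f_\beta}-\sqrt{f_{\beta'}})^2d\mu,\qquad \|a^T\dot\ell_\beta\|_4\le K\|a^T\dot\ell_\beta\|_2,$$
where the last two norms are taken under $\beta$.

**Theorem 3.10.** Under (1.2) and Assumptions 3.2 and 3.9, for all large $n$,
$$\Delta_N(\mathcal E_n,\mathcal W_n)\le C\epsilon_n^{1/2}\log N .$$

*Proof.* See Appendix A.2. □

**Remark 3.11.** Take any null and alternative hypotheses inside $\Omega_s$. By (3.1), a level $\alpha$ test in either experiment is matched in the other within $\delta=C\epsilon_n^{1/2}$. Multiplying the matching test by $\alpha/(\alpha+\delta)$ restores its level. The two minimax powers therefore differ by at most $C\epsilon_n^{1/2}/\alpha$. Ning and Liu note in their Remark 4.11 that their power does not in general meet their minimax bound. Theorem 3.10 reduces the exact minimax question to a Gaussian one, although it does not solve that question in closed form.

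### 3.4 Sharpness of the Sparsity Condition

**Proposition 3.12.** Let $U_i\sim N_d\big((\theta+\|\gamma\|_2^2,\gamma),\mathrm{Id}\big)$, with $\theta$ scalar and $\|\beta\|_2\le1$. This model satisfies Assumptions 3.2, 3.3 and 3.9, and $I_{\theta|\gamma}\ge1/5$. Suppose that $s\le d^{1/3}$ and $s\log d\ge c\sqrt n$ for some $c>0$. Then every test with asymptotic level $\alpha$ uniformly on $\{\beta\in\Omega_s:\theta=0\}$ has power at most $\alpha+o(1)$ at $(\theta,\gamma)=(c/(4\sqrt n),0)$.

*Proof.* See Appendix A.3. □

In this model no test can satisfy (3.6), even with $d_0=1$ and $A=(\Phi^{-1}(1-\alpha),\infty)$.

## 4 High Dimensional Generalized Linear Models

Let $f_\beta(y\mid q)=\exp\{yq^T\beta-b(q^T\beta)\}$. Then $I(\beta;q)=b''(q^T\beta)qq^T$. The likelihood ratios in Algorithm 1 depend on $(Y_i)_{i>n_0}$ only through the score vector $\sum_{i>n_0}\{Y_i-b'(Q_i^T\hat\beta)\}Q_i$, so the procedure is a recalibrated score test.

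**Proposition 4.1.** Suppose that the fourth central moment of the response is at most $K$ on an interval of natural parameters containing $Q^T\beta$ for all $\beta\in\Omega_s$. Suppose also that $\mathbb E(a^TQ)^4\le K\|a\|_2^4$ whenever $\|a\|_0\le2s$. Then Assumption 3.2 holds, with a constant depending only on $K$.

*Proof.* See Appendix B. □

This covers Gaussian linear regression with known variance, logistic regression, and Poisson regression with bounded linear predictor. If the law of $Q$ is known and the information is invertible, Corollary 3.5 applies for every $d_0\le d$.

If the law of $Q$ is unknown, Theorem 3.4 reproduces every test in the Gaussian linear model with unit noise variance and design rows $\{(1-\eta)b''(Q_i^T\hat\beta)\}^{1/2}Q_i^T$. The next result is one consequence. Put $\bar I(\beta)=\mathbb E\,I(\beta;Q)$.

**Corollary 4.2.** Assume the conditions of Theorem 3.4 and Proposition 4.1. Suppose that $a^TQ$ has sub-Gaussian norm at most $K\|a\|_2$ for all $a$, and that $\lambda_{\min}(\bar I(\beta))\ge1/K$ on $\Omega_s$. If $d_0s\log d=o(\eta n)$, there is a matrix $\hat\Sigma$, computed from $\mathcal D$, such that Corollary 3.5 holds with $\hat\Sigma^{-1}$ in place of $\hat I_{\theta|\gamma}$. The set $A$ may depend on $\mathcal D$, and
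$$\operatorname{tr}\hat\Sigma\le(1+o_{\mathbb P}(1))\operatorname{tr}\{\bar I(\hat\beta)^{-1}\}_{\theta\theta}.$$

*Proof.* See Appendix B. □

Since $\eta$ may tend to zero arbitrarily slowly, regions of any shape are available with unknown design up to dimension $d_0=o\{n/(s\log d)\}$.

## 5 Discussion

Condition (1.2) is usually viewed as the price of debiasing one coordinate. Our results show that the same condition gives access to every test in the $d$ dimensional Gaussian model.

Three questions remain open. We do not know which regions admit a polynomial time calibration. We do not claim that the rates in Theorems 3.4 and 3.10 are optimal. Finally, our method does not cover the misspecified models and general losses of Sections 6.2 and 6.3 of Ning and Liu (2014).

## A Proofs of Main Theorems

We use two standard bounds:
$$\Big\|\bigotimes_iP_i-\bigotimes_iP_i'\Big\|_1^2\le4\sum_i\int(\sqrt{p_i}-\sqrt{p_i'})^2,\qquad \|N(Jh,J)-N(Jh',J)\|_1^2\le(h-h')^TJ(h-h').\tag{A.1}$$
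Changing every $P_h$ by at most $\varepsilon$ in $L_1$ changes $V$ by at most $\varepsilon$. Passing to a sufficient statistic does not change $V$.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** If $\mathcal E$ is dominated, then (3.1) holds.

*Proof.* The $N$-rules in $\mathcal E$ form a convex, weak-$*$ compact set. Let $\nu=(\nu_h)$ range over finitely supported families in $\mathbb R^N$ with $\sum_h\|\nu_h\|_\infty\le1$. The function $\sum_h\nu_h^T(\mathbb E_h\psi-\mathbb E_h\phi)$ is affine in each of $\nu$ and $\phi$, and continuous in $\phi$. Its supremum over $\nu$ is the left side of (3.1). Each $\nu$ can be written as $\nu_h=\pi_hu(h,\cdot)$, so its minimum over $\phi$ is at most $V(\mathcal F)-V(\mathcal E)$. The minimax theorem completes the proof. □

Fix $\rho\ge1$ and put $\tau=1/(16\rho)$. For a centered variable $z$, let $[z]$ be $z$ clipped to $[-\tau,\tau]$, and let $\tilde z=[z]-\mathbb E[z]$. Then $1+\tilde z$ is a probability density. Since $|[z]-z|\le|z|1\{|z|>\tau\}$, for $1\le p\le4$ we have
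$$|\tilde z|\le\frac1{8\rho},\qquad \|\tilde z\|_2\le\|z\|_2,\qquad \mathbb E\tilde z^4\le16\,\mathbb Ez^4,\qquad \mathbb E|\tilde z-z|^p\le C\rho^{4-p}\,\mathbb Ez^4.\tag{A.2}$$
For an array $z=(z_{i,h})$, let $\mathcal L(z)$ be the product experiment whose $i$th observation has density $1+\tilde z_{i,h}$ with respect to the $i$th reference law.

**Lemma A.2.** Under (3.2), $\Delta_N(\mathcal E,\mathcal L(z))\le C\rho\sqrt\Lambda$.

*Proof.* For $|x|\le1/8$ we have $|\sqrt{1+x}-1-x/2|\le x^2$. Thus (A.2) gives
$$\mathbb E\big(\sqrt{1+\tilde z}-1-z/2\big)^2\le2\,\mathbb E\tilde z^4+\tfrac12\mathbb E(\tilde z-z)^2\le C\rho^2\,\mathbb Ez^4.$$
Combine this with (3.2) and (A.1). □

We next compute the value of one additional observation. Fix a finite set of parameters and a utility $u$, and write $u_a=u(\cdot,a)$. For a probability vector $\omega$, put $\langle v\rangle_\omega=\sum_h\omega_hv(h)$ and
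$$F(\omega)=\rho^{-1}\log\sum_{a=1}^N\exp(\rho\langle u_a\rangle_\omega).$$
Consider an observation with densities $1+\tilde z_h$. Its predictive density is $1+c$, where $c=\langle\tilde z\rangle_\omega$. It updates $\omega$ to $\omega_h^+=\omega_h(1+\tilde z_h)/(1+c)$. Define its gain by
$$G(\omega,z)=\mathbb E\{(1+c)F(\omega^+)\}-F(\omega).$$

Let $q$ be the probability vector with $q_a\propto\exp(\rho\langle u_a\rangle_\omega)$, and let $\bar u=\sum_aq_au_a$. Put
$$\nu_a(h)=\omega_h\{(u_a-\bar u)(h)-\langle u_a-\bar u\rangle_\omega\},\qquad y_a=\sum_h\nu_a(h)z_h,$$
$$B(\omega,z)=\frac\rho2\sum_aq_a\mathbb Ey_a^2,\qquad M(\omega,z)=\sum_h\omega_h\mathbb Ez_h^4.$$
The quantity $B$ depends on $z$ only through the covariances $\mathbb Ez_hz_{h'}$, and it is linear in them.

**Lemma A.3.** (a) For every $\eta\in(0,1]$,
$$|G-B|\le\tfrac\eta2B+C\rho^3M/\eta.$$

(b) If $\|z_h\|_2\le r$ for all $h$, and $\|y\|_4\le K\|y\|_2$ on the linear span of the $z_h$, then
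$$|G-B|\le CK^2\rho rB+C\rho^3M.$$
In both parts $C$ is universal.

*Proof.* Let $x_a=\sum_h\nu_a(h)\tilde z_h$ and $t_a=\rho x_a/(1+c)$. Since $|\nu_a(h)|\le4\omega_h$, we have $|c|\le1/(8\rho)$ and $|t_a|\le1$. Also $\sum_aq_at_a=0$. Bayes' formula gives
$$\langle u_a\rangle_{\omega^+}-\langle u_a\rangle_\omega=\frac{\operatorname{Cov}_\omega(\bar u,\tilde z)+x_a}{1+c}.$$
The covariance term does not depend on $a$ and has mean zero, as does $c$. Therefore
$$G=\mathbb E\Big[\frac{1+c}\rho\log\sum_aq_ae^{t_a}\Big].$$
By Taylor expansion and the bound $(\sum_aq_at_a^2)^2\le\sum_aq_a|t_a|^3$,
$$\Big|\log\sum_aq_ae^{t_a}-\tfrac12\sum_aq_at_a^2\Big|\le C\sum_aq_a|t_a|^3.$$
It follows that
$$\Big|G-\frac\rho2\sum_aq_a\mathbb Ex_a^2\Big|\le C\sum_aq_a\mathbb E\big(\rho x_a^2|c|+\rho^2|x_a|^3\big).\tag{A.3}$$

We now replace $x_a$ by $y_a$. Put $e_a=x_a-y_a$. Jensen's inequality and (A.2) give
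$$\mathbb Ey_a^4+\mathbb Ec^4\le CM,\qquad \mathbb E|e_a|^p\le C\rho^{4-p}M\quad(1\le p\le4).$$
Hence
$$|\mathbb Ex_a^2-\mathbb Ey_a^2|\le2\|y_a\|_4\|e_a\|_{4/3}+\|e_a\|_2^2\le C\rho^2M,$$
$$\mathbb E|x_a|^3\le4\,\mathbb E|y_a|^3+C\rho M,\qquad \mathbb Ex_a^2|c|\le2\,\mathbb Ey_a^2|c|+C\rho M.$$
Substituting in (A.3),
$$|G-B|\le C\rho^2\sum_aq_a\mathbb E\{y_a^2(|y_a|+|c|)\}+C\rho^3M.\tag{A.4}$$

For (a), use
$$C\rho^2y_a^2(|y_a|+|c|)\le\frac{\eta\rho}4y_a^2+\frac{C^2\rho^3}\eta y_a^2(|y_a|+|c|)^2,$$
and note that $\mathbb Ey_a^2(|y_a|+|c|)^2\le CM$. For (b), the Cauchy–Schwarz inequality bounds the expectation in (A.4) by $\|y_a\|_4^2(\|y_a\|_2+\|c\|_2)\le5K^2r\,\mathbb Ey_a^2$. □

**Lemma A.4.** Let $z$ and $z'$ be centered arrays with
$$\mathbb Ez'_{i,h}z'_{i,h'}=(1-\eta)\,\mathbb Ez_{i,h}z_{i,h'}\quad\text{for all }i,h,h'.$$
If $\sum_i(\mathbb Ez_{i,h}^4+\mathbb Ez_{i,h}'^4)\le\Lambda'$ for all $h$, then
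$$\delta_N(\mathcal L(z),\mathcal L(z'))\le\rho^{-1}\log N+C\rho^3\Lambda'/\eta.$$
The factor $1/\eta$ can be dropped if every row of both arrays satisfies the conditions of Lemma A.3(b) with $CK^2\rho r\le\eta/2$.

*Proof.* Fix $\pi$ and $u$. Let $V_\rho$ be the expected value of $F$ at the posterior, so that $V\le V_\rho\le V+\rho^{-1}\log N$.

Replace the observations of $\mathcal L(z)$ by those of $\mathcal L(z')$, one at a time. At step $i$, let $\omega$ be the posterior given the other $m-1$ observations. The change in $V_\rho$ is the expectation of $G(\omega,z_i')-G(\omega,z_i)$.

We have $B(\omega,z_i')=(1-\eta)B(\omega,z_i)$ and $(1+\eta/2)(1-\eta)\le1-\eta/2$. By Lemma A.3(a), the terms involving $B$ make a nonpositive contribution, so
$$G(\omega,z_i')-G(\omega,z_i)\le\frac{C\rho^3}\eta\sum_h\omega_h(\mathbb Ez_{i,h}^4+\mathbb Ez_{i,h}'^4).$$
The posterior $\omega$ has mean $\pi$. Taking expectations and summing over $i$ proves the bound. For the last assertion, use Lemma A.3(b) instead. □

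*Proof of Theorem 3.1.* For $\kappa\in[1/2,2]$, represent $\mathcal G(\kappa J)$ by independent observations $\xi_i\sim N(\kappa I_ih,\kappa I_i)$. Their sum is sufficient. Under the reference law $h=0$, the variable $z^\kappa_{i,h}=h^T\xi_i$ is centered normal with variance $v=\kappa\mathbb E_iz_{i,h}^2$, and the likelihood ratio is $\exp(z^\kappa_{i,h}-v/2)$. Its fourth moment is $3v^2$, and
$$\mathbb E\big(e^{z^\kappa_{i,h}/2-v/4}-1-z^\kappa_{i,h}/2\big)^2=2+\frac v4-2e^{-v/8}\Big(1+\frac v4\Big)\le\frac{v^2}{16}.\tag{A.5}$$
Since $v^2\le4\mathbb E_iz_{i,h}^4$, this product experiment satisfies (3.2) with $C\Lambda$ in place of $\Lambda$.

Apply Lemma A.2 to $\mathcal E$ and to the Gaussian experiments. Apply Lemma A.4 to the pairs $(z,z^{1-\eta})$ and $(z^{1/(1-\eta)},z)$. Both deficiencies in (a) are then at most
$$C\rho\sqrt\Lambda+\rho^{-1}\log N+C\rho^3\Lambda/\eta.\tag{A.6}$$
If $\Lambda\le\eta$, take $\rho=(\eta/\Lambda)^{1/4}$. Otherwise (a) is trivial, because $\delta_N\le2$.

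For (b) we may assume $\Lambda\le1$, and we take $\rho=\Lambda^{-1/4}$. All three arrays satisfy Lemma A.3(b) with $r=\sqrt2(\Lambda/m)^{1/4}$ and constant $K\vee3^{1/4}$. Thus we may take $\eta=Cm^{-1/4}$, which is at most $1/2$ for large $m$, and drop the factor $1/\eta$ in (A.6). The resulting bound is $C\Lambda^{1/4}\log N$.

Finally, $\mathcal G(\kappa J)$ is equivalent to observing $N(\sqrt\kappa J^{1/2}h,\mathrm{Id})$, and $h^TJh\le\sqrt{m\Lambda}$. For $\kappa=(1-\eta)^{\pm1}$ this gives
$$\Delta_N(\mathcal G(\kappa J),\mathcal G(J))\le2\eta(m\Lambda)^{1/4}\le C\Lambda^{1/4}.\qquad\square$$

### A.2 Proof of Theorem 3.10

**Lemma A.5.** Under Assumptions 3.2 and 3.9, let $\hat\beta$ maximize the likelihood over $\mathcal N$ in either $\mathcal E_k$ or $\mathcal W_k$, where $k\le n$. Then $\|\hat\beta-\beta\|_2^2\le Cs\log d/k$ with probability at least $1-C/\sqrt n$, uniformly on $\Omega_s$.

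*Proof.* We have $|\mathcal N|\le\binom ds(1+2Kn)^s\le e^{Cs\log d}$. Put $H^2=\int(\sqrt{f_\beta}-\sqrt{f_{\beta'}})^2d\mu$. The probability under $\beta$ that $\beta'$ has likelihood at least that of $\beta$ is bounded by the Hellinger affinity. In both experiments this is at most $e^{-kH^2/2}$. For $\beta\in\mathcal N$, a union bound and Assumption 3.9 give the claim with failure probability $1/n$.

By (3.5) and (A.1), rounding $\beta$ to $\mathcal N$ changes either law by at most $C/\sqrt n$ in $L_1$. This gives the general case. □

**Lemma A.6.** Suppose that an experiment $\mathcal R$ has an estimator $\hat\beta$ with $\sup_\beta\mathbb P_\beta(\|\hat\beta-\beta\|_2>r)\le\zeta$. Suppose that $\Delta_N(\mathcal E,\mathcal F)\le\delta$ when the parameter is restricted to any ball of radius $r$ centered at a value of $\hat\beta$. Then
$$\Delta_N(\mathcal E\otimes\mathcal R,\mathcal F\otimes\mathcal R)\le\delta+2\zeta.$$

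*Proof.* The value $V(\mathcal E\otimes\mathcal R)$ is the expectation of the value of $\mathcal E$ at the posterior $\omega$ given $\mathcal R$. The same holds for $\mathcal F$. As functions of an unnormalized prior, these values are positively homogeneous and 1-Lipschitz in $\ell_1$.

Delete the mass of $\omega$ outside the ball around $\hat\beta$. The deleted mass has expectation at most $\zeta$. After the deletion, the two values differ by at most $\delta$. □

*Proof of Theorem 3.10.* Split $n=n_1+n_2$ as evenly as possible, and let $r^2=Cs\log d/n$ be the radius supplied by Lemma A.5. Fix $k\in\{n_1,n_2\}$ and a center $\beta'\in\mathcal N$.

On the ball of radius $r$ around $\beta'$, condition (3.2) holds for $\mathcal E_k$ with $\Lambda=C\epsilon_n^2$. By Theorem 3.1(b), $\mathcal E_k$ is within $C\epsilon_n^{1/2}\log N$ of $\mathcal G(kI(\beta'))$ there.

On the same ball, the mean of $\mathcal W_k$ is within $2\sqrt\Lambda$ in $L_2(\mu)$ of
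$$\sqrt{kf_{\beta'}}\,\{2+(\beta-\beta')^T\dot\ell_{\beta'}\}.$$
With this mean, the observed process evaluated at $\sqrt{kf_{\beta'}}\,\dot\ell_{\beta'}$ is sufficient. It has law $N(kI(\beta')(\beta-\beta'),kI(\beta'))$. Therefore $\Delta_N(\mathcal E_k,\mathcal W_k)\le C\epsilon_n^{1/2}\log N$ on each ball.

Apply Lemma A.6 twice, first with $\mathcal R=\mathcal E_{n_1}$ and then with $\mathcal R=\mathcal W_{n_2}$, along the chain
$$\mathcal E_{n_1}\otimes\mathcal E_{n_2},\qquad \mathcal E_{n_1}\otimes\mathcal W_{n_2},\qquad \mathcal W_{n_1}\otimes\mathcal W_{n_2}.$$
The last experiment is equivalent to $\mathcal W_n$ by sufficiency. The failure probabilities contribute $C/\sqrt n\le C\epsilon_n^{1/2}$. □

### A.3 Proof of Proposition 3.12

The mean map $\beta\mapsto(\theta+\|\gamma\|_2^2,\gamma)$ is bi-Lipschitz on the unit ball, and its linearization error is at most $\|\beta-\beta'\|_2^2$. The scores are Gaussian. Together with (A.5), these facts give Assumptions 3.2 and 3.9. Lemma A.5 gives Assumption 3.3. Direct calculation gives $I_{\theta|\gamma}=(1+4\|\gamma\|_2^2)^{-1}$.

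For the lower bound we use the usual sparse mixture. Let $t=c/4$ and $a^2=t\sqrt n/s$, so that $a^2\le\frac14\log d$. Take $s$ disjoint blocks of $k=\lfloor(d-1)/s\rfloor$ nuisance coordinates. In each block, independently set one uniformly chosen coordinate to $a/\sqrt n$. Set all other coordinates, including $\theta$, to zero.

For large $n$ this prior is supported on the null, and $\|\gamma\|_2^2=t/\sqrt n$. The first coordinate of the data therefore has the same law as under the alternative $(t/\sqrt n,0)$. The $\chi^2$ divergence of the mixture from this alternative is
$$\Big(1+\frac{e^{a^2}-1}k\Big)^s-1\le\exp(Cs^2d^{-3/4})-1\to0 .$$
The power at the alternative thus exceeds the average null rejection probability by at most $o(1)$. □

## B Proofs for the Generalized Linear Model

*Proof of Proposition 4.1.* Let $p_t(y)=e^{yt-b(t)}$. Then
$$\partial_t^2\sqrt{p_t}=\sqrt{p_t}\,\big\{(y-b'(t))^2/4-b''(t)/2\big\},$$
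which has $L_2(\mu)$ norm at most $C$ on the given interval. Taylor's formula and Minkowski's inequality give $R(\beta,\beta';q)\le C\{q^T(\beta-\beta')\}^4$. Also $\mathbb E_\beta\{(a^T\dot\ell_\beta)^4\mid Q\}\le K(a^TQ)^4$. Take expectations over $Q$. □

*Proof of Corollary 4.2.* We choose directions in the manner of Javanmard and Montanari (2014) and Mitra and Zhang (2016). Put $\hat I=\hat J/n'$, and let $E$ consist of the first $d_0$ columns of the identity matrix. Let $\varrho=C_1\{(d_0+s\log d)/n\}^{1/2}$, which tends to zero. Call $D\in\mathbb R^{d\times d_0}$ admissible if
$$\max_{\|a\|_0\le2s,\ \|a\|_2=1}\|(D^T\hat I-E^T)a\|_2<\varrho,\qquad \lambda_{\min}(D^T\hat ID)>c_1.$$

Given the pilot, $\hat I$ is an average of outer products of independent sub-Gaussian vectors, and its mean is $\bar I(\hat\beta)$. Put $D_0=\bar I(\hat\beta)^{-1}E$. Apply Bernstein's inequality on $1/4$-nets of the unit sphere of $\mathbb R^{d_0}$ and of the unit spheres of the coordinate subspaces of dimension $2s$. For suitable constants $C_1$ and $c_1$, with probability tending to one, $D_0$ is admissible and
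$$\|D_0^T\hat ID_0-\{\bar I(\hat\beta)^{-1}\}_{\theta\theta}\|_{\mathrm{op}}\le\varrho.$$

The admissible set is open. In a fixed enumeration of the rational matrices, take the first admissible $D$ for which $\operatorname{tr}(D^T\hat ID)$ is within a factor $1+1/n$ of its infimum. Set $\hat\Sigma=D^T\hat ID$. If no matrix is admissible, set $D=0$ and $\hat\Sigma=\mathrm{Id}$. The trace bound follows by comparison with $D_0$.

For admissible $D$, under (2.1) with $J=\hat J$, the vector $X_\theta=\hat\theta+D^TS/n'$ is normal with covariance $\hat\Sigma/n'$. Its mean is $\theta+(D^T\hat I-E^T)(\beta-\hat\beta)$. The vector $\beta-\hat\beta$ is $2s$-sparse. By (3.4), with probability tending to one the standardized bias has Euclidean norm at most
$$C\sqrt n\,\varrho\,\|\beta-\hat\beta\|_2\le C\Big\{\frac{(d_0+s\log d)\,s\log d}{\eta n}\Big\}^{1/2}\to0 .$$
The law of $X_\theta$ is therefore within $o(1)$ of $N(\theta,\hat\Sigma/n')$ in $L_1$. Apply Theorem 3.4 to the test that rejects when $\sqrt{n'}\hat\Sigma^{-1/2}(X_\theta-\theta_0)\in A$. □
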